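\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,booktabs,natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\Ot}{\widetilde{O}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\Rg}{\mathcal{R}}
\newcommand{\xo}{\bm{x}^{\circ}}
\newcommand{\po}{\bm{p}^{\circ}}
\newcommand{\so}{\bm{s}^{\circ}}
\newcommand{\xtriv}{\bm{x}^{\mathsf{triv}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Transport in $\widetilde{O}(1/\sqrt{\varepsilon})$ Parallel Iterations\\ via Entropic Momentum Methods}
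\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best known methods for optimal transport whose iteration count is essentially independent of the dimension $n$ need $\Ot(1/\varepsilon)$ iterations to reach additive accuracy $\varepsilon$. This holds for extragradient methods and for Newton methods alike. We give a method that needs $\Ot(1/\sqrt{\varepsilon})$ iterations, each consisting of one Laplacian linear system and entrywise updates. It computes an $\varepsilon$-accurate transportation plan with $\Ot(n^2/\sqrt{\varepsilon})$ work and $\Ot(1/\sqrt{\varepsilon})$ parallel depth, for arbitrary marginals and arbitrary costs in $[0,1]$. It also finds a $(1-\varepsilon)$-approximate maximum matching in a bipartite graph with $m$ edges using $\Ot(m/\sqrt{\varepsilon})$ work and the same depth. The design has two parts: (a) a momentum version of the entropy-regularized multiplicative update, in which every edge tunes its own regularization by restarting; (b) a re-centering procedure, based on expander decompositions, that removes the dependence on the density of the graph.
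\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Optimal transport is a standard way to compare probability distributions in machine learning, statistics and imaging \citep{peyre2019}. Given probability vectors $\bm r,\bm c\in\mathbb R^n$ and a cost matrix $\bm W\in\mathbb R_+^{n\times n}$, it is the linear program
\begin{equation}
\underset{\bm P\in\mathbb R^{n\times n}}{\text{minimize}}\quad \ip{\bm W}{\bm P}\qquad\text{subject to}\quad \bm P\ge\bm 0,\quad \bm P\bm 1=\bm r,\quad \bm P^\top\bm 1=\bm c .
\label{eq:ot}
\end{equation}
We normalize $\|\bm W\|_\infty=1$ and look for a feasible plan whose cost is within $\varepsilon$ of that of an optimal plan $\bm P^\star$. Large instances are solved on parallel hardware. The relevant measure is then the number of sequential iterations, provided each iteration is parallelizable and costs about as much as reading $\bm W$.

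Sinkhorn's algorithm \citep{cuturi2013} needs $\Ot(1/\varepsilon^2)$ such iterations \citep{altschuler2017,dvurechensky2018}. The count was reduced to $\Ot(1/\varepsilon)$ by \citet{blanchet2018}, with a Newton method built on Laplacian solvers, and by \citet{jambulapati2019}, with a first-order method. \citet{li2023} reached the same count with an entropy-regularized extragradient method that is also fast in practice, and asked for algorithms that are closer to optimal in theory. Later methods match the count without improving it \citep{burns2026,diakonikolas2026}. Interior-point methods depend only logarithmically on $1/\varepsilon$, but they take $\Ot(\sqrt n)$ iterations \citep{lee2014,vdb2025}. The state of the art is therefore $\Ot(\min\{1/\varepsilon,\sqrt n\})$ iterations. This leaves open whether $1/\varepsilon$ is the price of an iteration count that does not grow polynomially with $n$.

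\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
reference & algorithm & work & depth\\
\midrule
\citet{dvurechensky2018} & Sinkhorn & $n^2/\varepsilon^2$ & $1/\varepsilon^2$\\
\citet{blanchet2018} & box-constrained Newton & $n^2/\varepsilon$ & $1/\varepsilon$\\
\citet{jambulapati2019} & dual extrapolation & $n^2/\varepsilon$ & $1/\varepsilon$\\
\citet{li2023,burns2026} & extragradient & $n^2/\varepsilon$ & $1/\varepsilon$\\
\citet{diakonikolas2026} & packing linear program & $n^2/\varepsilon$ & $1/\varepsilon$\\
\midrule
\citet{lee2014} & interior point & $n^{2.5}$ & $\sqrt n$\\
\citet{vdb2025} & interior point & $n^2$ & $\sqrt n$\\
\midrule
\textbf{This work} & entropic momentum & $n^2/\sqrt\varepsilon$ & $1/\sqrt\varepsilon$\\
\bottomrule
\end{tabular}
\caption{Iterative parallel algorithms for \eqref{eq:ot} with $\|\bm W\|_\infty=1$, up to polylogarithmic factors.}
\label{tab:prior}
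\end{table}

\paragraph{Main contributions.}
We show that $1/\varepsilon$ is not that price. Our algorithm rests on the following ideas.
\begin{itemize}
\item[1)] We add momentum to the entropy-regularized multiplicative update. The dual variables are chosen by a Laplacian solve, so that each step preserves the marginals. An edge whose flow changes too quickly drops its momentum and doubles its own regularization. An energy inequality pays for these restarts.
\item[2)] The energy inequality only sees edges that carry substantial flow. Each time the error is halved, we re-center the flow so that every nearly tight edge lies inside an expander formed by such edges. This extends the control to all edges.
\end{itemize}
The resulting method attains additive accuracy $\varepsilon$ with
\[
\Ot(1/\sqrt\varepsilon)\ \text{iterations and depth},\qquad \Ot(n^2/\sqrt\varepsilon)\ \text{work};
\]
see Theorem~\ref{thm:ot} and Table~\ref{tab:prior}. For $\varepsilon=n^{-a}$ with any fixed $0<a<1$, the depth is polynomially smaller than $\min\{1/\varepsilon,\sqrt n\}$. At $\varepsilon=1/n$ it matches the interior-point count. To our knowledge, no earlier method with nearly linear work per iteration has depth $\Ot(\varepsilon^{-\tau})$ for a constant $\tau<1$. The result holds on every bipartite graph (Theorem~\ref{thm:main}) and gives the same improvement for approximate bipartite matching (Corollary~\ref{cor:matching}).

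\paragraph{Notation.}
Inequalities and minima of vectors are entrywise, as is the norm $\|\bm W\|_\infty$. We write $a_+=\max\{a,0\}$. The notation $O(\cdot)$ hides universal constants, and $\Ot(\cdot)$ also hides factors polylogarithmic in the input size and $1/\varepsilon$. Work is the total number of operations, and depth is the length of the longest chain of dependent operations. As usual for Sinkhorn-type methods, real arithmetic, logarithms and square roots have unit cost. A graph is a \emph{$\phi$-expander} if, for every cut, the number of crossing edges is at least $\phi$ times the smaller of the two degree sums.

\section{Algorithm and main results}
\label{sec:alg}

We first rewrite the problem, then describe the method, and then state its guarantees.

\subsection{A packing reformulation}
\label{sec:reform}

Let $(V,E_0)$ be a bipartite graph, let $\bm w\in[0,1]^{E_0}$, and let $\bm b\in\mathbb R_+^V$ have $\|\bm b\|_1=1$. We solve the fractional matching problem
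\begin{equation}
\underset{\bm x\in\mathbb R_+^{E_0}}{\text{maximize}}\quad\ip{\bm w}{\bm x}\qquad\text{subject to}\quad\sum\nolimits_{e\ni v}x_e\le b_v\quad(v\in V).
\label{eq:pack}
\end{equation}
Problem \eqref{eq:ot} reduces to \eqref{eq:pack} as in \citet{blanchet2018}. Take the complete bipartite graph with $w_{ij}=1-W_{ij}$ and $\bm b=(\bm r,\bm c)/2$. Let $\bm x$ be feasible and within $\varepsilon/2$ of optimal, and view $2\bm x$ as a matrix $\widehat{\bm P}$. The vectors $\bm e_r=\bm r-\widehat{\bm P}\bm 1$ and $\bm e_c=\bm c-\widehat{\bm P}^\top\bm 1$ are nonnegative and have equal sums. Hence
\begin{equation}
\widetilde{\bm P}=\widehat{\bm P}+\bm e_r\bm e_c^\top/\|\bm e_r\|_1\qquad(\widetilde{\bm P}=\widehat{\bm P}\text{ if }\bm e_r=\bm 0)
\label{eq:complete}
\end{equation}
is feasible for \eqref{eq:ot}. Since $\bm w\ge\bm 0$ and $\bm P^\star/2$ is feasible for \eqref{eq:pack}, we have $1-\ip{\bm W}{\widetilde{\bm P}}\ge2\ip{\bm w}{\bm x}\ge1-\ip{\bm W}{\bm P^\star}-\varepsilon$.

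To put \eqref{eq:pack} in standard form, add a vertex $o$ and an edge $\{v,o\}$ for every $v\in V$. Let $E$ be the enlarged edge set and $m=|E|$, so that $|V|\le m$. Let $\bm A\in\{0,1\}^{V\times E}$ be the unsigned incidence matrix, with no row for $o$. For a small step size $\eta>0$, set $f_e=-\eta w_e$ on $E_0$ and $f_e=0$ elsewhere. The problem becomes
\begin{equation}
\text{minimize}\quad\ip{\bm f}{\bm x}\qquad\text{subject to}\quad\bm A\bm x=\bm b,\quad\bm x\ge\bm 0 .
\label{eq:lp}
\end{equation}
From now on, \emph{feasible} refers to \eqref{eq:lp}. The flow $\xtriv$ that puts $b_v$ on $\{v,o\}$ and nothing on $E_0$ is feasible. A vector of prices $\bm p\in\mathbb R^V$ has reduced costs
\[
\bm s(\bm p)\coloneqq\bm f+\bm A^\top\bm p .
\]
Nearly feasible flows are repaired by a variant of the rounding step of \citet{altschuler2017}, given in Appendix~\ref{app:round}.

\begin{lemma}
\label{lem:round}
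Given $\widehat{\bm x}\ge\bm 0$, one can compute, with $O(m)$ work and $O(\log m)$ depth, a feasible flow $\widetilde{\bm x}=\mathtt{Round}(\widehat{\bm x})$ such that $\|\widetilde{\bm x}-\widehat{\bm x}\|_1\le4\|\bm A\widehat{\bm x}-\bm b\|_1$.
\end{lemma}

\subsection{Entropic momentum methods}
\label{sec:method}

The algorithm proceeds in \emph{phases}. A phase starts from a feasible flow $\xo$ that is within $\mu$ of optimal for \eqref{eq:lp}, and it halves $\mu$. It consists of a few \emph{runs}, each of which starts from $\xo$ and lasts $T=\Ot(1/\sqrt\mu)$ iterations. Below, $L$ is a logarithmic factor and $\xi=e^{-L}$. All parameters are specified in \eqref{eq:param}.

\paragraph{The updates on a single edge.}
In iteration $t$, a run picks prices $\bm p^t$ and gives each edge $e$ the number $u_e^t=s_e(\bm p^t)$. The edge holds two or three scalar recursions, which we call \emph{units}. On input $u$, a unit \emph{requests} a change of the flow on its edge and updates its state.

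\begin{itemize}
\item[1)] \emph{The carrier} holds the flow of the edge. Its state is a flow $y>0$, a velocity $\nu$ and a regularization level $\omega$, initialized to $(x^\circ_e+\xi,\,0,\,1/T)$. It computes
\begin{equation}
\beta=\frac{\omega}{1+\omega},\qquad\rho=\nu-\frac{u}{1+\omega},
\label{eq:rho}
\end{equation}
and requests $y\rho$. Its new state is
\begin{equation}
\begin{cases}
\big(y(1+\rho),\ \rho-\beta\log(1+\rho),\ \omega\big)&\text{if }|\rho|\le\beta/4\quad\text{(regular step)},\\[2pt]
\big(\max\{y',\sqrt{\xi y'}\},\ 0,\ 2\omega\big)&\text{otherwise}\quad\text{(restart)},
\end{cases}
\label{eq:carrier}
\end{equation}
where $y'$ is the point of $[y/2,3y/2]$ closest to $y(1+\rho)$.

\item[2)] \emph{The probe} is an oscillator of mass $d_e=x_e^\circ/L^2$. It absorbs energy when the input is irregular, even after the carrier's flow has decayed. Its state is a position $z$, a velocity $\dot z$ and a level $\theta$, initialized to $(0,0,1/T)$. With $\bar\theta=\min\{\theta,1\}$, it computes
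\begin{equation}
\dot z^+=\frac{\dot z-\bar\theta^2z-u}{1+\bar\theta^2},\qquad z^+=z+\dot z^+,\qquad\alpha=\sqrt{(\dot z^+)^2+(\bar\theta z^+)^2},
\label{eq:probe}
\end{equation}
and requests $d_e\dot z^+$. Its new state is $(z^+,\dot z^+,\theta)$ if $\alpha\le2\theta$ (regular step), and $(0,0,\alpha)$ otherwise (restart).

\item[3)] \emph{The booster} is used for re-centering. A run receives a nonempty set $U\subseteq E$ and a scale $\sigma$, and sets
\begin{equation}
g=\frac{\mu}{L\sigma|U|},\qquad\Lambda=\log\frac g\xi .
\label{eq:g}
\end{equation}
Every $e\in U$ holds a booster. It is a second carrier, following \eqref{eq:rho} and \eqref{eq:carrier} from the initial state $(\xi,0,\sigma T)$. It is \emph{active} up to and including the first iteration in which it restarts or its flow becomes at least $g$. Its input is $u^t_e-\sigma\Lambda$ while it is active, and $u_e^t$ afterwards.
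\end{itemize}

The first carrier and the probe always receive the input $u_e^t$. Statements about carriers below also apply to boosters. We write $Y_e^t$ for the total flow of the one or two carriers on $e$ after iteration $t$.

The carrier is related to the method of \citet{li2023} as follows. Let $S_t$ be the sum of its first $t$ inputs. Between restarts, the update $y_t=y_{t-1}(1+\rho_t)$ is the linearization of
\[
y_t\ \propto\ y_{t-1}^{\,1-\beta}\exp\big(-(1-\beta)S_t\big).
\]
This is their entropy-regularized step with two changes. The accumulated reduced cost replaces the current one, which supplies the momentum. The regularization $\beta$ varies from edge to edge.

\paragraph{Coupling the edges through a Laplacian system.}
Every request is an affine function of $u_e^t$. So the total request on $e$ is $\Delta_e^t=a_e-k_eu_e^t$, where $a_e$ is its value at $u_e^t=0$ and
\[
k_e=\sum_{\text{carriers on }e}\frac{y}{1+\omega}+\frac{d_e}{1+\bar\theta^2}>0 .
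\]
We want the requests to nearly cancel at every vertex. We therefore take $\bm p^t$ to be an approximate solution of
\begin{equation}
\big(\bm A\,\mathsf{diag}(\bm k)\bm A^\top+\xi\bm I\big)\bm p=\bm A\big(\bm a-\mathsf{diag}(\bm k)\bm f\big).
\label{eq:system}
\end{equation}
After negating the prices on one side of the bipartition, the matrix is a graph Laplacian plus a positive diagonal. All we require is a small residual, namely
\begin{equation}
\|\bm A\bm\Delta^t-\xi\bm p^t\|_2\le\xi .
\label{eq:residual}
\end{equation}
Algorithm~\ref{alg:run} describes a run.

\paragraph{Re-centering.}
The boosters ensure that each edge of $U$ ends the run either with flow of order $g$ or with reduced cost of order $\sigma$. We discard the edges of the second kind. We decompose the edges of the first kind into expanders, and discard those that are well connected inside an expander. This halves $|U|$, and we repeat until $U$ is empty. After doing so for every dyadic scale $\sigma$, we average the flows that were found. Algorithm~\ref{alg:main} gives the details, with the convention $b_o=1$.

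\begin{algorithm}[t]
\DontPrintSemicolon\small
\textbf{Input:} an instance of \eqref{eq:pack} and an accuracy $\varepsilon\in(0,1)$.\;
$\xo\leftarrow\xtriv$;\quad $\mu\leftarrow2\eta$.\;
\While{$\mu>\eta\varepsilon$}{
\For{$\sigma\in\{\eta,\eta/2,\eta/4,\dots,\mu/2\}$}{
$U\leftarrow E$.\;
\While{$U\ne\emptyset$}{
$(\widetilde{\bm x},U')\leftarrow\mathtt{Run}(\xo,\mu,U,\sigma)$;\quad $F\leftarrow\{e\in U':\widetilde x_e\ge g/24\}$, with $g$ as in \eqref{eq:g}.\;
Partition the unweighted graph $(V\cup\{o\},F)$ into $\phi$-expanders, cutting at most $|F|/8$ edges.\;
Call a vertex $v$ \emph{rich} if its degree inside its expander is at least $b_v|U|/8$.\;
Call $e\in F$ \emph{settled} if its endpoints are rich and lie in the same expander.\;
$U\leftarrow U'\setminus\{\text{settled edges}\}$.\;
}}
$\lambda\leftarrow\mu/(8\eta)$;\quad $\xo\leftarrow\lambda\xtriv+(1-\lambda)\cdot(\text{average of the flows $\widetilde{\bm x}$ of this phase})$;\quad$\mu\leftarrow\mu/2$.\;
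}
\textbf{Output:} the restriction of $\xo$ to $E_0$.
\caption{The entropic momentum method.\label{alg:main}}
\end{algorithm}

\begin{algorithm}[t]
\DontPrintSemicolon\small
Initialize all units;\quad$\bm X^0\leftarrow\xo$.\;
\For{$t=1$ \KwTo $T$}{
Solve \eqref{eq:system} to accuracy \eqref{eq:residual}, obtaining $\bm p^t$.\;
$\bm u^t\leftarrow\bm s(\bm p^t)$;\quad$\bm X^t\leftarrow\bm X^{t-1}+\bm\Delta^t$;\quad update all units.\;
}
$\overline{\bm X}^T\leftarrow$ the entrywise projection of $\bm X^T$ onto $[\bm Y^T-\xo/L,\ \bm Y^T+\xo/L]$.\;
$\widehat{\bm x}\leftarrow(\overline{\bm X}^T+\xo/L)/(1+1/L)$.\;
\textbf{Output:} $\widetilde{\bm x}=\mathtt{Round}(\widehat{\bm x})$ and $U'=\{e\in U:Y_e^T\ge g/6\}$.
\caption{$\mathtt{Run}(\xo,\mu,U,\sigma)$.\label{alg:run}}
\end{algorithm}

\paragraph{Subroutines.}
We use two published algorithms. They are the only sources of randomness.

\begin{fact}[\citealp{peng2014}]
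\label{fact:sdd}
Let $\bm M$ be a positive definite, symmetric, diagonally dominant matrix with $O(m)$ nonzero entries and condition number at most $\kappa$. Given $\bm v$ and $\delta\in(0,1)$, one can find with high probability a vector $\bm p$ with $\|\bm p-\bm M^{-1}\bm v\|_{\bm M}\le\delta\|\bm M^{-1}\bm v\|_{\bm M}$, where $\|\bm z\|_{\bm M}^2=\bm z^\top\bm M\bm z$. The work is $m\,\mathrm{polylog}(m\kappa/\delta)$ and the depth is $\mathrm{polylog}(m\kappa/\delta)$.
\end{fact}

\begin{fact}[{\citealp[Theorem 1.1]{chen2025}}]
\label{fact:expander}
Given a graph with $m'$ edges and $\phi\in(0,1)$, one can find with high probability a partition of its vertices such that every part induces a $\phi$-expander and $\Ot(\phi m')$ edges join different parts. The work is $\Ot(m'/\phi^2)$ and the depth is $\Ot(1/\phi^4)$.
\end{fact}

\paragraph{Choice of algorithmic parameters.}
Fix $\phi=1/\mathrm{polylog}(m)$ so that Fact~\ref{fact:expander} cuts at most one eighth of the edges. With a sufficiently large universal constant $C_0$, we take
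\begin{equation}
L=C_0\log\frac{2m}{\varepsilon},\qquad\xi=e^{-L},\qquad\eta=\frac1{L^2},\qquad K=\frac{L^{10}}{\phi^4},\qquad T=\Big\lceil L^6\sqrt{K/\mu}\,\Big\rceil .
\label{eq:param}
\end{equation}

\subsection{Theoretical guarantees}

\begin{theorem}
\label{thm:ot}
Let $\|\bm W\|_\infty=1$ and $0<\varepsilon<1$. Algorithm~\ref{alg:main} with accuracy $\varepsilon/2$, followed by \eqref{eq:complete}, solves $\Ot(1/\sqrt\varepsilon)$ Laplacian systems and returns $\widetilde{\bm P}\ge\bm 0$ with
\[
\widetilde{\bm P}\bm 1=\bm r,\qquad\widetilde{\bm P}^\top\bm 1=\bm c,\qquad\ip{\bm W}{\widetilde{\bm P}}\le\ip{\bm W}{\bm P^\star}+\varepsilon .
\]
For $\varepsilon\ge n^{-O(1)}$, it can be implemented with $\Ot(n^2/\sqrt\varepsilon)$ work and $\Ot(1/\sqrt\varepsilon)$ depth, succeeding with high probability.
\end{theorem}

By Section~\ref{sec:reform}, this follows from the next result.

\begin{theorem}
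\label{thm:main}
For every instance of \eqref{eq:pack} and every $0<\varepsilon<1$, Algorithm~\ref{alg:main} returns a solution of \eqref{eq:pack} whose value is within $\varepsilon$ of the optimum. It solves $\Ot(1/\sqrt\varepsilon)$ systems of the form \eqref{eq:system} and computes $\Ot(1)$ expander decompositions. For $\varepsilon\ge m^{-O(1)}$, it can be implemented with $\Ot(m/\sqrt\varepsilon)$ work and $\Ot(1/\sqrt\varepsilon)$ depth, succeeding with high probability.
\end{theorem}

For cardinality matching, the error can be made multiplicative and the solution integral; see Appendix~\ref{app:matching}.

\begin{corollary}
\label{cor:matching}
Consider a bipartite graph with $m$ edges, no isolated vertices, and maximum matching size $M$. The following hold with high probability.
\begin{itemize}
\item[(a)] A matching of size at least $(1-\varepsilon)M$ can be found with $\Ot(m/\sqrt\varepsilon)$ work and $\Ot(1/\sqrt\varepsilon)$ depth.
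\item[(b)] A maximum matching can be found with $\Ot(M^{1/3})$ Laplacian solves and $O(M^{1/3})$ searches for an augmenting path, in total time $\Ot(mM^{1/3})$.
\end{itemize}
\end{corollary}

\begin{remark}
The improvement concerns the number of iterations and the depth. If depth is ignored, $\Ot(n^2)$ work for transport \citep{vdb2020} and $m^{1+o(1)}$ work for matching \citep{chen2022} are known. Our method is not first-order, since it solves linear systems. Its logarithmic factors are large and have not been optimized.
\end{remark}

\section{Related works}

\paragraph{Entropy regularization and extragradient methods.}
The $\Ot(1/\varepsilon)$ rate for first-order methods was obtained through area convexity by \citet{jambulapati2019}, and through learning rates adapted to the marginals by \citet{li2023}. Low-memory versions are due to \citet{assadi2022} and \citet{burns2026}. \citet{diakonikolas2026} prove that $1/\varepsilon$ is the right number of matrix-vector products, up to logarithms, for deterministic algorithms on general packing programs. We take the form of the carrier update from \citet{li2023}. The proof of Lemma~\ref{lem:carrier}(a) also resembles a step of their analysis, in which a large overload is shown to have lasted long enough to trigger a correction. Box-constrained Newton methods \citep{cohen2017,allenzhu2017} already use Laplacian solvers. They move each price by $\Ot(\varepsilon)$ per step, which leads to $\Ot(1/\varepsilon)$ steps.

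\paragraph{Momentum.}
Momentum goes back to \citet{polyak1964}, and adaptive restarting was studied by \citet{odonoghue2015}. Projecting in the metric $\mathsf{diag}(\bm x)^{-1}$ is the basis of the Physarum dynamics for linear programming \citep{straszak2016}. Accelerated flows in this Fisher--Rao metric were studied by \citet{wang2022}. Momentum has also been combined with Sinkhorn's algorithm \citep{chenxu2026,chin2026}. We know of no worst-case bound below $1/\varepsilon$ iterations for \eqref{eq:ot} from these approaches.

\paragraph{Prior algorithms for flows and matchings.}
The closest results are interior-point methods for sparse unit-capacity flows. \citet{madry2013} uses $\Ot(m^{3/7})$ Laplacian solves followed by augmenting paths. \citet{kathuria2020} and \citet{axiotis2020} reduce the additive error to about $m^{1/3}$ in about $m^{1/3}$ iterations. This is a square-root trade-off like ours, and we share with these works the idea of paying for small perturbations of the instance out of an energy budget. There are two differences. Their iterations solve nonlinear $\ell_2$--$\ell_p$ flow problems, and their counts depend on the number of edges, which is $n^2$ for optimal transport. Corollary~\ref{cor:matching}(b) uses linear systems only and replaces $m$ by the matching size. Expander decompositions play a role in dense graphs for other flow algorithms as well, for instance in \citet{vdb2020} and \citet{bernstein2024}. Algebraic matching algorithms have polylogarithmic depth \citep{mulmuley1987}, but they require inverting $n\times n$ matrices.

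\section{Analysis}

This section proves Theorem~\ref{thm:main}.

\subsection{Preliminary facts and additional notation}

The constants in $O(\cdot)$ never depend on $C_0$, so $L$ may be assumed to exceed any of them. In every run, $\eta\varepsilon<\mu\le2\eta$ and $\mu/2\le\sigma\le\eta$. For large $C_0$, the choices \eqref{eq:param} then give
\begin{equation}
\max\{m,T,1/\mu\}\le e^{L/100},\qquad mT\xi\le\mu/L^2,\qquad\sigma T^2\ge L^{12},\qquad 0<\Lambda\le L\le T .
\label{eq:standing}
\end{equation}

\paragraph{Duality.}
We call $\bm p$ \emph{admissible} if $\bm s(\bm p)\ge\bm 0$ and $\bm p\le2\eta\bm 1$. The reduced cost of $\{v,o\}$ is $p_v$, so admissible prices satisfy $\bm p\ge\bm 0$ and $\bm s(\bm p)\le4\eta\bm 1$. For feasible $\bm x$ and admissible $\bm p$, the quantity
\[
\gap(\bm x,\bm p)\coloneqq\ip{\bm x}{\bm s(\bm p)}=\ip{\bm f}{\bm x}+\ip{\bm b}{\bm p}
\]
bounds the suboptimality of $\bm x$ in \eqref{eq:lp}. Every feasible flow has $\|\bm x\|_1\le1$. If $\bm s(\bm p)\ge\bm 0$, then $\bm p'=\min\{\bm p,2\eta\bm 1\}$ is admissible and
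\begin{equation}
\min\{\bm s(\bm p),\eta\bm 1\}\le\bm s(\bm p')\le\bm s(\bm p).
\label{eq:trunc}
\end{equation}
Indeed, an edge with a truncated endpoint has reduced cost at least $2\eta-\eta$.

\paragraph{Centered flows.}
For a pseudometric $D$ on $V\cup\{o\}$, let $D_e$ be the distance between the endpoints of $e$. The following property is maintained from phase to phase. It says that a bound on $D$ along the flow implies a bound on $D$ for all edges, which is strongest for the tightest edges.

\begin{definition}
\label{def:centered}
A feasible flow $\bm x$ is \emph{$\mu$-centered} if there are admissible prices $\bm p$ with $\gap(\bm x,\bm p)\le\mu$ and the following property. For every pseudometric $D$ on $V\cup\{o\}$, there is $\bm q\in\mathbb R_+^V$ such that
\[
D_e^2\le s_e(\bm p)\,(\bm A^\top\bm q)_e\quad\text{for all }e\in E,\qquad\text{and}\qquad\ip{\bm b}{\bm q}\le\frac K\mu\sum_{e\in E}x_eD_e^2 .
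\]
\end{definition}

We verify it using a standard property of expanders, proved in Appendix~\ref{app:round}.

\begin{lemma}
\label{lem:poincare}
Let $G$ be a $\phi$-expander with at most $m$ edges, and let $D$ be a pseudometric on its vertices. There are numbers $h_v\ge0$ such that $D_e^2\le2h_v+2h_{v'}$ for every edge $e=\{v,v'\}$ of $G$, and $\sum_v\deg_G(v)h_v\le8L^2\phi^{-4}\sum_{e\in G}D_e^2$.
\end{lemma}

\paragraph{Roughness.}
The \emph{roughness} $\Rg(u)$ of a sequence $u=(u_1,\dots,u_T)$ is the least $R\ge0$ such that
\begin{equation}
\Big|\sum\nolimits_{t'<i\le t}u_i\Big|\le R+R\min\{R,1\}\,(t-t')\qquad\text{for all }0\le t'<t\le T .
\label{eq:rough}
\end{equation}
The function $R\mapsto R\min\{R,1\}$ is increasing and superadditive. Hence
\begin{equation}
\Rg(u\pm u')\le\Rg(u)+\Rg(u'),\qquad\tfrac12\|u\|_\infty\le\Rg(u)\le\max\big\{\|u\|_\infty,\|u\|_\infty^{1/2}\big\}.
\label{eq:rough-facts}
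\end{equation}

\paragraph{Properties of the units.}
The \emph{energy} of a carrier is $\frac12(1+\omega)y\nu^2$, and that of a probe is $\frac12d_e(\dot z^2+\bar\theta^2z^2)$. The \emph{loss} of a regular step is zero. The loss of a restart is $\frac12(1+\omega)y\rho^2$ for a carrier, with $y$ and $\omega$ taken before the step, and $\frac12d_e\alpha^2$ for a probe. The next three lemmas hold for arbitrary input sequences $u$. They are proved in Appendix~\ref{app:units}.

\begin{lemma}
\label{lem:energy}
Every step of every unit satisfies
\[
(\text{new energy})-(\text{old energy})+(\text{loss})\le-(\text{input})\cdot(\text{request}).
\]
For a carrier, the change of $y$ differs from the request by at most the loss plus $\xi$.
\end{lemma}

\begin{lemma}
\label{lem:carrier}
Consider a carrier with initial state $(y_0,0,\omega_0)$, where $y_0\ge\xi$ and $\omega_0\ge1/T$. Let $S_t=\sum_{i\le t}u_i$.
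\begin{itemize}
\item[(a)] It can restart only while $\omega<20\,\Rg(u)$.
\item[(b)] If it never restarts, then $|S_t+\omega_0\log(y_t/y_0)|\le\omega_0/4$ for all $t$.
\item[(c)] Suppose that $\max\{\Rg(u),\omega_0\}\le R\le1/\xi$ and that $y_t\le2$ for all $t$. Then, for a universal constant $C_1$, we have $S_t\ge-C_1LR$ for all $t$, and $S_t\le C_1LR$ whenever $y_t\ge\xi$.
\end{itemize}
\end{lemma}

\begin{lemma}
\label{lem:probe}
Consider the probe on $e$. Let $\theta_t$ be its level, $Z_t$ the sum of its requests, and $H$ its total loss, all after $t$ steps. Then
\[
|Z_t|\le x_e^\circ/L+16H,\qquad d_e\theta_t^2\le d_e/T^2+2H,\qquad\text{and}\qquad\Rg(u)\le12\,\theta_T .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

The main step is the following guarantee for a single run, which is proved in Section~\ref{sec:run}.

\begin{proposition}
\label{prop:run}
Let $\xo$ be $\mu$-centered and let $(\widetilde{\bm x},U')=\mathtt{Run}(\xo,\mu,U,\sigma)$. Then $\widetilde{\bm x}$ is feasible, and there are admissible prices $\widetilde{\bm p}$ such that:
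\begin{itemize}
\item[(i)] $\gap(\widetilde{\bm x},\widetilde{\bm p})\le\mu/4$;
\item[(ii)] $s_e(\widetilde{\bm p})\ge\sigma/2$ for every $e\in U\setminus U'$;
\item[(iii)] at most $|U|/8$ edges $e\in U'$ have $\widetilde x_e<g/24$.
\end{itemize}
Moreover, in every iteration the matrix in \eqref{eq:system} has its eigenvalues in $[\xi,O(1)]$, and the right-hand side has norm $O(m)$.
\end{proposition}

We show by induction that $\xo$ is $\mu$-centered at the start of every phase. Initially $\xo=\xtriv$ and $\mu=2\eta$. The prices $2\eta\bm 1$ are admissible, have gap $2\eta$, and give every edge a reduced cost of at least $\eta$. By the triangle inequality, $q_v=2D(v,o)^2/\eta$ meets the requirements of Definition~\ref{def:centered}. Now consider a phase that starts from a $\mu$-centered flow.

\paragraph{The number of runs.}
An edge of $U'$ stays in $U$ for one of three reasons. It may lie outside $F$, which happens for at most $|U|/8$ edges by (iii). It may be cut by the partition, which also happens for at most $|U|/8$ edges. Or it may lie inside an expander and have an endpoint that is not rich. The number of such edges is at most $\sum_{v\in V\cup\{o\}}b_v|U|/8=|U|/4$. So each run at least halves $|U|$. There are at most $L$ runs per scale and at most $L$ scales, and the phase has $N\le L^2$ runs.

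\paragraph{The new flow and prices.}
Let $\widetilde{\bm x}^{(i)}$, $\widetilde{\bm p}^{(i)}$ and $\sigma_i$ belong to the $i$-th run. Let $\bm x'$ be the flow produced by the phase, and combine the prices with the same weights:
\[
\bm p'=\lambda\cdot2\eta\bm 1+\frac{1-\lambda}N\sum_{i=1}^N\widetilde{\bm p}^{(i)},\qquad\bm s'=\bm s(\bm p'),\qquad\lambda=\frac\mu{8\eta}\le\frac14 .
\]
These prices are admissible, and $\gap(\bm x',\bm p')\le2\eta\lambda+\mu/4=\mu/2$ by (i). All flows and reduced costs being averaged are nonnegative, so for every $i$,
\begin{equation}
\bm x'\ge\lambda\xtriv,\qquad\bm x'\ge\frac{\widetilde{\bm x}^{(i)}}{2L^2},\qquad\bm s'\ge\frac\mu8\bm 1,\qquad\bm s'\ge\frac{\bm s(\widetilde{\bm p}^{(i)})}{2L^2}.
\label{eq:avg}
\end{equation}

\paragraph{The new flow is centered.}
Fix a pseudometric $D$ and let $\mathcal M=\sum_ex'_eD_e^2$. For $1\le i\le N$, apply Lemma~\ref{lem:poincare} to each expander of run $i$. Let $h^{(i)}_v$ be the resulting number if $v$ is rich, and zero otherwise. Every edge $e=\{v,v'\}$ settled in run $i$ satisfies
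\begin{equation}
D_e^2\le2h_v^{(i)}+2h_{v'}^{(i)} .
\label{eq:cover}
\end{equation}
By \eqref{eq:avg}, every edge in the set $F$ of that run has $x'_e\ge g/(48L^2)$. Using the definition of a rich vertex and then \eqref{eq:g}, we obtain
\begin{equation}
\sum_{v\in V\cup\{o\}}b_vh_v^{(i)}\le\frac8{|U|}\cdot\frac{8L^2}{\phi^4}\cdot\frac{48L^2}g\,\mathcal M=O\Big(\frac{L^5}{\phi^4}\Big)\frac{\sigma_i}\mu\,\mathcal M .
\label{eq:cover-cost}
\end{equation}
Also set $\sigma_0=\eta$ and $h_v^{(0)}=D(v,o)^2$. For $i=0$, inequality \eqref{eq:cover} holds for every edge. The final bound in \eqref{eq:cover-cost} holds too, because $\sum_vb_vh^{(0)}_v\le\mathcal M/\lambda=8\sigma_0\mathcal M/\mu$.

We claim that every edge $e$ satisfies \eqref{eq:cover} for some $i\in\{0,\dots,N\}$ with $s'_e\ge\sigma_i/(8L^2)$. If $s'_e\ge\eta/(4L^2)$, take $i=0$. Otherwise, let $\sigma$ be the smallest scale of the phase with $s'_e<\sigma/(4L^2)$. Then $s'_e\ge\sigma/(8L^2)$. This follows from minimality if $\sigma>\mu/2$, and from $s'_e\ge\mu/8$ if $\sigma=\mu/2$. At scale $\sigma$, the edge $e$ is eventually removed from $U$. It never belongs to $U\setminus U'$ at this scale, since (ii) and \eqref{eq:avg} would give $s_e'\ge\sigma/(4L^2)$. So it is settled in a run of scale $\sigma$, which proves the claim.

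Define $\bar q_v=16L^2\sum_{i=0}^Nh_v^{(i)}/\sigma_i$ for $v\in V\cup\{o\}$, and $q_v=\bar q_v+\bar q_o$ for $v\in V$. By the claim, every edge $e=\{v,v'\}$ has $D_e^2\le s'_e(\bar q_v+\bar q_{v'})\le s'_e(\bm A^\top\bm q)_e$. By \eqref{eq:cover-cost},
\[
\ip{\bm b}{\bm q}=\sum_{v\in V\cup\{o\}}b_v\bar q_v=O\Big(\frac{L^9}{\phi^4}\Big)\frac{\mathcal M}\mu\le\frac K{\mu/2}\,\mathcal M .
\]
Thus $\bm x'$ is $(\mu/2)$-centered, and the induction is complete.

\paragraph{Accuracy and cost.}
The final flow is within $\eta\varepsilon$ of optimal for \eqref{eq:lp}, hence within $\varepsilon$ of optimal for \eqref{eq:pack}. There are at most $L$ phases, so there are at most $L^3$ expander decompositions. Summing $L^2T$ over the geometrically decreasing values $\mu>\eta\varepsilon$, the number of linear systems is
\[
O\Big(L^8\sqrt{K/(\eta\varepsilon)}\Big)=O\big(L^{14}\phi^{-2}/\sqrt\varepsilon\big)=\Ot(1/\sqrt\varepsilon).
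\]
By the last statement of Proposition~\ref{prop:run}, Fact~\ref{fact:sdd} with $\delta=\xi^2$ achieves \eqref{eq:residual} with $\Ot(m)$ work and $\Ot(1)$ depth. The rest of an iteration takes $O(m)$ work and $O(\log m)$ depth. For $\varepsilon\ge m^{-O(1)}$, a union bound covers all calls to the two subroutines. This proves Theorem~\ref{thm:main}.

\subsection{Proof of Proposition~\ref{prop:run}}
\label{sec:run}

Let $\po$ be the prices from Definition~\ref{def:centered} for $\xo$, and let $\so=\bm s(\po)$. The prices $\widetilde{\bm p}$ will be a small correction of the time average of the $\bm p^t$. The reason that $T\approx1/\sqrt\mu$ suffices is as follows. By Lemma~\ref{lem:carrier}, the average violates the constraint of $e$ by about $\Rg(u_e)/T$. We will show that $\Rg(u_e)$ is about $\sqrt{s_e^\circ}$, in the weighted sense of Definition~\ref{def:centered}. The violation $\sqrt{s_e^\circ}/T$ is then at most a small fraction of $s_e^\circ$ plus about $1/T^2$.

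\subsubsection{Step 1: bounding the total loss}

Let $H_e^t$ be the total loss of the units on $e$ in the first $t$ iterations, and set
\[
H^t=\sum_eH_e^t,\qquad Q^t=\frac\xi2\sum_{i\le t}\|\bm p^i\|_2^2 .
\]
We prove that
\begin{equation}
H^t+Q^t\le20\mu\qquad\text{for all }t\le T.
\label{eq:loss}
\end{equation}

First, $X_e^t$ is $x_e^\circ$ plus the sum of all requests on $e$. The carriers on $e$ start with total flow within $2\xi$ of $x^\circ_e$. Lemmas~\ref{lem:energy} and~\ref{lem:probe} therefore give
\begin{equation}
|X_e^t-Y_e^t|\le x_e^\circ/L+16H_e^t+4T\xi .
\label{eq:XY}
\end{equation}
Second, \eqref{eq:residual} implies
\[
\ip{\bm p^i}{\bm A\bm\Delta^i}\ge\tfrac\xi2\|\bm p^i\|_2^2-\tfrac\xi2,\qquad\|\bm A\bm\Delta^i\|_1\le\sqrt m\,\xi(\|\bm p^i\|_2+1)\le\tfrac\xi2\|\bm p^i\|_2^2+2m\xi .
\]
Summing over $i\le t$, we get
\begin{equation}
\sum_{i\le t}\ip{\bm p^i}{\bm A\bm\Delta^i}\ge Q^t-T\xi,\qquad\|\bm A\bm X^t-\bm b\|_1\le Q^t+2mT\xi .
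\label{eq:conserve}
\end{equation}

Third, consider the sum of $\sigma\Lambda\,y\rho$ over the active steps of a booster. Before each such step, $y<g$ and $\omega=\sigma T$. The requests of the regular active steps telescope to at most $5g/4$. There is at most one active restart, and for it
\[
\sigma\Lambda\,y\rho\le\frac14(1+\omega)y\rho^2+\frac{\sigma^2\Lambda^2y}{1+\omega}\le\frac12(\text{loss})+\frac{\sigma\Lambda^2g}T .
\]
Since $\Lambda\le L\le T$ and $\sigma Lg|U|=\mu$, these sums add up to at most $\frac12H^t+3\mu$ over all boosters.

Now sum Lemma~\ref{lem:energy} over all units and all iterations up to $t$. Energies start at zero and stay nonnegative. Using $\bm u^i=\bm f+\bm A^\top\bm p^i$ and \eqref{eq:conserve}, we obtain
\[
H^t\le-\sum_{i\le t}\ip{\bm u^i}{\bm\Delta^i}+\tfrac12H^t+3\mu\le-\ip{\bm f}{\bm X^t-\xo}-Q^t+T\xi+\tfrac12H^t+3\mu .
\]
Substitute $\bm f=\so-\bm A^\top\po$. By $\bm Y^t\ge\bm 0$, \eqref{eq:XY} and \eqref{eq:conserve},
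\begin{align*}
-\ip{\bm f}{\bm X^t-\xo}&=\ip{\so}{\xo}-\ip{\so}{\bm X^t}+\ip{\po}{\bm A\bm X^t-\bm b}\\
&\le\mu+\mu/L+4\eta(16H^t+4mT\xi)+2\eta(Q^t+2mT\xi).
\end{align*}
Together with \eqref{eq:standing}, the last two displays give $(\frac12-64\eta)(H^t+Q^t)\le5\mu$. This proves \eqref{eq:loss}.

We record some consequences. Let $\overline{\bm X}^t$ be the projection of $\bm X^t$ onto $[\bm Y^t-\xo/L,\bm Y^t+\xo/L]$. By \eqref{eq:loss}, \eqref{eq:XY} and \eqref{eq:conserve}, we have $\|\bm A\overline{\bm X}^t-\bm b\|_1=O(\mu)$. Also $\|\bm p^t\|_2^2\le40\mu/\xi\le1/\xi$. Hence
\begin{equation}
\|\bm Y^t\|_1\le\|\bm A\bm Y^t\|_1\le1+1/L+O(\mu)\le2,\qquad\|\bm u^t\|_\infty\le3\xi^{-1/2}.
\label{eq:apriori}
\end{equation}
At $t=T$, the definition of $\widehat{\bm x}$ and Lemma~\ref{lem:round} show that $\widetilde{\bm x}$ is feasible and that
\begin{equation}
\bm Y^T/2\le\widehat{\bm x}\le\bm Y^T+2\xo/L,\qquad\|\widetilde{\bm x}-\widehat{\bm x}\|_1=O(\mu).
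\label{eq:xhat}
\end{equation}

These bounds at time $t$ use \eqref{eq:residual} only up to time $t$, so they apply to the system solved at time $t+1$. There, $\|\bm k\|_1\le3$. Carriers have $|\nu|\le1/4$ and $\sigma\Lambda\le1$. Probes have $|\dot z|,|\bar\theta z|\le2\theta$, and $d_e\theta\le1$ by Lemma~\ref{lem:probe}. Thus $\|\bm a\|_\infty=O(1)$, and the last statement of the proposition follows.

\subsubsection{Step 2: controlling the roughness on all edges}

Let $u_e=(u_e^1,\dots,u_e^T)$. Give each $v\in V$ the sequence $\pm(p_v^t-p_v^\circ)_{t\le T}$, with the sign determined by its side of the bipartition, and give $o$ the zero sequence. Let $D(v,v')$ be the roughness of the difference of the sequences of $v$ and $v'$. By \eqref{eq:rough-facts}, $D$ is a pseudometric. For every edge, $D_e$ is the roughness of $(u_e^t-s_e^\circ)_{t\le T}$. Since $0\le s_e^\circ\le1$, it follows that
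\begin{equation}
|D_e-\Rg(u_e)|\le\sqrt{s_e^\circ}.
\label{eq:DR}
\end{equation}
Lemma~\ref{lem:probe} gives $x_e^\circ\Rg(u_e)^2\le144(x_e^\circ/T^2+2L^2H_e^T)$. By \eqref{eq:loss} and $1/T^2\le\mu$,
\[
\sum_ex_e^\circ D_e^2\le2\sum_ex_e^\circ\Rg(u_e)^2+2\ip{\xo}{\so}=O(L^2\mu).
\]
As $\xo$ is $\mu$-centered, there is $\bm q\ge\bm 0$ with $\ip{\bm b}{\bm q}=O(KL^2)$ and $D_e^2\le s_e^\circ(\bm A^\top\bm q)_e$ for all $e$. Define
\[
R_e=\Rg(u_e)+\frac1T,\qquad\gamma_e=\frac{L^4R_e}T,\qquad\bm\pi=\frac{4L^9}{T^2}(\bm q+\bm 1),\qquad\bm\zeta=\frac{\so}L+\bm A^\top\bm\pi .
\]
By \eqref{eq:DR} and the inequality $2ab\le a^2/(2L)+2Lb^2$,
\[
2\gamma_e\le\frac{2L^4}T\Big(\sqrt{s_e^\circ(\bm A^\top\bm q)_e}+\sqrt{s_e^\circ}+\frac1T\Big)\le\frac{s_e^\circ}L+\frac{2L^9}{T^2}\big((\bm A^\top\bm q)_e+2\big).
\]
Since $\bm A^\top\bm 1\ge\bm 1$ and $T^2\ge L^{12}K/\mu$, we conclude that
\begin{equation}
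2\gamma_e\le\zeta_e\quad\text{for all }e,\qquad\ip{\bm b}{\bm\pi}=O(KL^{11}/T^2)=O(\mu/L).
\label{eq:margin}
\end{equation}

\subsubsection{Step 3: approximate complementary slackness}

Let $\overline{\bm p}=\frac1T\sum_t\bm p^t$ and $\overline{\bm s}=\bm s(\overline{\bm p})$. Fix an edge $e$ and let $S_t=\sum_{i\le t}u_e^i$, so that $\bar s_e=S_T/T$. We show that
\begin{subequations}
\begin{align}
&\bar s_e\ge-\gamma_e,\label{eq:cs-a}\\
&Y_e^T\min\{(\bar s_e-\gamma_e)_+,1\}\le2\xi+\sigma g\,\mathbf 1\{e\in U\},\label{eq:cs-b}\\
&\max\{\bar s_e,\gamma_e\}\ge\sigma\qquad\text{if }e\in U\setminus U'.\label{eq:cs-c}
\end{align}
\end{subequations}
By \eqref{eq:apriori} and \eqref{eq:rough-facts}, all carrier flows are at most $2$ and $L^2R_e\le1/\xi$. Apply Lemma~\ref{lem:carrier}(c) to the first carrier on $e$, with $R=R_e$. It gives
\begin{equation}
S_t\ge-C_1LR_e\qquad\text{for all }t,
\label{eq:S-lower}
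\end{equation}
which implies \eqref{eq:cs-a}. It also shows that either $\bar s_e\le\gamma_e$ or the final flow of this carrier is below $\xi$. So this carrier contributes at most $\xi$ to the left side of \eqref{eq:cs-b}.

Now let $e\in U$, and let $y_t$ be the flow of its booster. Let $B_t$ be $\sigma\Lambda$ times the number of active steps up to $t$. The first $t$ inputs of the booster sum to $S_t-B_t$, and $B_T\le\sigma T\Lambda$. By \eqref{eq:rough-facts} and \eqref{eq:standing}, its input sequence has roughness at most
\[
R_e+\sqrt{\sigma L}\le R_e+\sigma T/L^2 .
\]
There are two cases.

\begin{itemize}
\item \emph{Suppose $\sigma T<L^2R_e$.} Then $\gamma_e\ge\sigma$, so \eqref{eq:cs-c} holds. Apply Lemma~\ref{lem:carrier}(c) to the booster with $R=L^2R_e$. If $y_T\ge\xi$, then $S_T\le B_T+C_1L^3R_e\le(C_1+1)L^3R_e$, and so $\bar s_e\le\gamma_e$. Hence the booster contributes at most $\xi$ to \eqref{eq:cs-b}.

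\item \emph{Suppose $\sigma T\ge L^2R_e$.} The initial level $\sigma T$ is at least $20$ times the roughness of the input. By Lemma~\ref{lem:carrier}(a) and (b), the booster never restarts and
\begin{equation}
\Big|\log\frac{y_t}\xi-\frac{B_t-S_t}{\sigma T}\Big|\le\frac14\qquad\text{for all }t.
\label{eq:booster}
\end{equation}
At $t=T$ this gives $\bar s_e\le\sigma\big(\log(g/y_T)+\frac14\big)\le\sigma g/y_T$. So the booster contributes at most $\sigma g$ to \eqref{eq:cs-b}.

Next we show $B_T\ge\sigma T(\Lambda-\frac12)$. This is clear if the booster is active throughout. Otherwise $y_t\ge g$ for some $t$. Then \eqref{eq:booster} and \eqref{eq:S-lower} give $B_t\ge\sigma T(\Lambda-\frac14)-C_1LR_e\ge\sigma T(\Lambda-\frac12)$.

Using \eqref{eq:booster} at $t=T$ once more, we get $\log(y_T/g)\ge-\bar s_e/\sigma-\frac34$. If $\bar s_e<\sigma$, then $y_T\ge e^{-7/4}g\ge g/6$, and so $e\in U'$. This proves \eqref{eq:cs-c}.
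\end{itemize}

\subsubsection{Step 4: constructing the prices}

Define
\[
\widehat{\bm p}=\frac{\overline{\bm p}+\po/L+\bm\pi}{1+1/L},\qquad\text{so that}\qquad\bm s(\widehat{\bm p})=\frac{\overline{\bm s}+\bm\zeta}{1+1/L}.
\]
By \eqref{eq:margin} and \eqref{eq:cs-a}, we have $\bar s_e+\zeta_e\ge\max\{\bar s_e,\gamma_e\}\ge0$. Hence $\widetilde{\bm p}=\min\{\widehat{\bm p},2\eta\bm 1\}$ is admissible. Let $\widetilde{\bm s}=\bm s(\widetilde{\bm p})$. Property (ii) follows from \eqref{eq:cs-c}, \eqref{eq:trunc} and $\sigma\le\eta$.

For (iii), an edge of $U'$ has $\widehat x_e\ge g/12$ by \eqref{eq:xhat}. If it also has $\widetilde x_e<g/24$, it contributes at least $g/24$ to $\|\widetilde{\bm x}-\widehat{\bm x}\|_1=O(\mu)$. The number of such edges is therefore $O(\mu/g)=O(L\sigma|U|)=O(|U|/L)$, which is at most $|U|/8$.

For (i), let $\Gamma=\gap(\widetilde{\bm x},\widetilde{\bm p})$ and $\psi_e=\min\{\widetilde s_e,(\bar s_e-\gamma_e)_+\}\le4\eta$. Since $\widetilde s_e\le\bar s_e+\zeta_e\le(\bar s_e-\gamma_e)_++2\zeta_e$, we have $\widetilde{\bm s}\le\bm\psi+2\bm\zeta$. By \eqref{eq:xhat}, \eqref{eq:cs-b} and $\sigma g|U|=\mu/L$,
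\[
\ip{\widetilde{\bm x}}{\bm\psi}\le4\eta\|\widetilde{\bm x}-\widehat{\bm x}\|_1+\ip{\bm Y^T}{\bm\psi}+\frac2L\ip{\xo}{\widetilde{\bm s}}\le O\Big(\frac\mu L\Big)+\frac2L\ip{\xo}{\widetilde{\bm s}} .
\]
By \eqref{eq:margin} and $\bm A\widetilde{\bm x}=\bm b$,
\[
2\ip{\widetilde{\bm x}}{\bm\zeta}=\frac2L\ip{\widetilde{\bm x}}{\so}+2\ip{\bm b}{\bm\pi}\le\frac2L\ip{\widetilde{\bm x}}{\so}+O\Big(\frac\mu L\Big).
\]
The gap is a function of the flow plus a function of the prices, so $\ip{\xo}{\widetilde{\bm s}}+\ip{\widetilde{\bm x}}{\so}=\Gamma+\gap(\xo,\po)\le\Gamma+\mu$. Adding the two displays gives $\Gamma\le\frac2L(\Gamma+\mu)+O(\mu/L)$. Hence $\Gamma=O(\mu/L)\le\mu/4$, which completes the proof of Proposition~\ref{prop:run}.

\section{Discussion}

We have shown that optimal transport can be solved in $\Ot(1/\sqrt\varepsilon)$ parallel iterations of nearly linear cost. Several questions remain. First, one may hope to combine this depth with $\Ot(n^2)$ total work, perhaps by updating slowly changing edges less often. Second, we prove no lower bound. An exponent below $1/2$ in Theorem~\ref{thm:main} would solve bipartite matching exactly with polynomially fewer than $\sqrt{|V|}$ Laplacian solves and no augmenting paths, which no interior-point method we know of achieves. Third, our results are theoretical, and we have run no experiments. The inner iteration is simple to implement, but the parameters \eqref{eq:param} are far too conservative for practice. It would be useful to know how the iteration performs with tuned parameters, and whether typical instances need re-centering at all.

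\appendix

\section{Proofs of Lemmas~\ref{lem:round} and~\ref{lem:poincare}}
\label{app:round}

\paragraph{Proof of Lemma~\ref{lem:round}.}
Let $\delta=\|\bm A\widehat{\bm x}-\bm b\|_1$. For $v\in V$, let $\tau_v=b_v/(\bm A\widehat{\bm x})_v$ if $(\bm A\widehat{\bm x})_v>b_v$, and $\tau_v=1$ otherwise. Multiply each $\widehat x_e$ by the smallest $\tau_v$ among its endpoints in $V$. The result $\bm x$ has $\bm A\bm x\le\bm b$ and $\|\bm x-\widehat{\bm x}\|_1\le\sum_v(1-\tau_v)(\bm A\widehat{\bm x})_v\le\delta$. Hence $\|\bm b-\bm A\bm x\|_1\le3\delta$. Adding $(\bm b-\bm A\bm x)_v$ to each edge $\{v,o\}$ gives $\widetilde{\bm x}$.\qed

\paragraph{Proof of Lemma~\ref{lem:poincare}.}
Set $h_v=0$ on isolated vertices and discard them. Let $v_0,v_1,\dots$ be the lazy random walk on $G$, and let $\varpi$ be its stationary distribution. Define $h_v=\sum_{v''}\varpi(v'')D(v,v'')^2$. The first claim follows from the triangle inequality.

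By Cheeger's inequality, the spectral gap of the walk is at least $\phi^2/4$. Also $\varpi\ge1/(2m)$. So after $\ell=\lceil L/\phi^2\rceil$ steps from any start, the walk is at $v''$ with probability at least $(1-2me^{-L/4})\varpi(v'')\ge\varpi(v'')/2$. Therefore
\[
h_v\le2\,\mathbb E\big[D(v_0,v_\ell)^2\mid v_0=v\big]\le2\ell\sum_{k<\ell}\mathbb E\big[D(v_k,v_{k+1})^2\mid v_0=v\big].
\]
Multiply by $\deg_G(v)$ and sum over $v$. By stationarity, each $k$ contributes $\sum_{e\in G}D_e^2$. The second claim follows from $2\ell^2\le8L^2\phi^{-4}$.\qed

\section{Proofs of Lemmas~\ref{lem:energy}, \ref{lem:carrier} and~\ref{lem:probe}}
\label{app:units}

Consider a regular step of a carrier. Since $|\rho|\le1/4$, we can write $\log(1+\rho)=\kappa\rho$ with $\kappa\in[0.89,1.16]$. As $0<\beta<1$, the new velocity satisfies
\begin{equation}
\nu^+=(1-\beta\kappa)\rho,\qquad-0.16\le1-\beta\kappa\le1-\beta/2 .
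\label{eq:nu}
\end{equation}
In particular $|\nu^+|\le(1-\beta/2)|\rho|$. It follows that $(1+\omega)|\nu|\le\omega/4$ at all times.

\paragraph{Proof of Lemma~\ref{lem:energy}.}
For a carrier, \eqref{eq:rho} gives
\[
-u\cdot y\rho=(1+\omega)y\rho(\rho-\nu)\ge\tfrac12(1+\omega)y\rho^2-\tfrac12(1+\omega)y\nu^2 .
\]
In a restart, the first term on the right is the loss and the new energy is zero. In a regular step, the first term is at least the new energy, because
\[
y(1+\rho)(\nu^+)^2\le(1+\beta/4)(1-\beta/2)^2y\rho^2\le y\rho^2 .
\]
The flow changes by exactly $y\rho$ in a regular step. In a restart, $|y'-y-y\rho|=y(|\rho|-\frac12)_+\le\frac12y\rho^2$, which is at most the loss. Moreover, $0\le\max\{y',\sqrt{\xi y'}\}-y'\le\xi$.

For a probe, \eqref{eq:probe} is equivalent to
\begin{equation}
-u=(\dot z^+-\dot z)+\bar\theta^2z^+,\qquad\dot z^+=z^+-z .
\label{eq:osc}
\end{equation}
Hence $-u\dot z^+=\dot z^+(\dot z^+-\dot z)+\bar\theta^2z^+(z^+-z)\ge\frac12\alpha^2-\frac12(\dot z^2+\bar\theta^2z^2)$. Multiply by $d_e$. The quantity $\frac12d_e\alpha^2$ is the new energy in a regular step and the loss in a restart.\qed

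\paragraph{Proof of Lemma~\ref{lem:carrier}.}
By \eqref{eq:rho} and \eqref{eq:carrier}, a regular step at time $i$ satisfies
\begin{equation}
(1+\omega)(\nu_i-\nu_{i-1})=-u_i-\omega\log(1+\rho_i).
\label{eq:rec}
\end{equation}

(a) Let $r=\Rg(u)$. Suppose that the carrier restarts at time $t$ while $\omega\ge20r$, and let $\varsigma$ be the sign of $\rho_t$. Let $t_0$ be the time of the previous restart, or $0$ if there is none, so that $\nu_{t_0}=0$. Let $t'$ be the last time in $(t_0,t)$ with $\varsigma\rho_{t'}\le\beta/8$, or $t'=t_0$ if there is none.

We claim that $\varsigma\nu_{t'}\le\beta/8$. This is clear if $t'=t_0$. Otherwise it follows from \eqref{eq:nu}: if $\varsigma\rho_{t'}\ge0$ then $|\nu_{t'}|\le|\rho_{t'}|\le\beta/8$, and if $\varsigma\rho_{t'}<0$ then $\varsigma\nu_{t'}\le0.16|\rho_{t'}|\le0.04\beta$.

For $t'<i<t$, we have $\varsigma\log(1+\rho_i)\ge0.89\beta/8\ge\beta/10$. Sum \eqref{eq:rec} over these $i$, add the identity $(1+\omega)(\rho_t-\nu_{t-1})=-u_t$, and multiply by $\varsigma$. Since $\varsigma\rho_t>\beta/4$, the definition \eqref{eq:rough} gives
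\[
\frac\omega8<(1+\omega)\,\varsigma(\rho_t-\nu_{t'})\le r+r\min\{r,1\}(t-t')-\frac{\omega\beta}{10}(t-t'-1).
\]
Now $\beta\ge\frac12\min\{\omega,1\}$, so $\omega\beta/10\ge r\min\{r,1\}$. The right side is then at most $2r\le\omega/10$, a contradiction.

(b) By \eqref{eq:rec}, regular steps preserve
\[
I_t\coloneqq S_t+(1+\omega_t)\nu_t+\omega_t\log(y_t/\xi).
\]
The claim follows from $I_t=I_0$ and $(1+\omega_0)|\nu_t|\le\omega_0/4$.

(c) By (a), we have $\omega_t\le40R$ for all $t$. There are at most $\log_2(40RT)=O(L)$ restarts, and the levels at which they occur sum to at most $40R$. Consider a restart at time $t$ from level $\omega$. The rule \eqref{eq:carrier} is chosen so that
\[
2\omega\log(y_t/\xi)=\omega\log(y'/\xi)+\omega\big(\log(y'/\xi)\big)_+ .
\]
Since $y'\le y_t\le2$ and $|\log(y'/y_{t-1})|\le\log2$, we get
\[
|I_t-I_{t-1}|\le|u_t|+\omega/4+\omega\log2+\omega(L+1)\le2R+\omega(L+2).
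\]
Also $0\le I_0\le R(L+1)$. Hence $|I_t|=O(LR)$, and so $|S_t+\omega_t\log(y_t/\xi)|=O(LR)$. The term $\omega_t\log(y_t/\xi)$ is always at most $40R(L+1)$, and it is nonnegative when $y_t\ge\xi$. This gives both bounds.\qed

\paragraph{Proof of Lemma~\ref{lem:probe}.}
A restart that sets the level to $\theta'$ has loss $\frac12d_e\theta'^2$. This gives the second inequality.

Split the steps $1,\dots,t$ into epochs, each ending with a restart except possibly the last. For an epoch, let $\theta$ be the level in force during it and $\theta'$ the level after its final step. Thus $\theta'>2\theta$ if it ends with a restart, and $\theta'=\theta$ otherwise.

The requests of an epoch sum to $d_ez^+$, evaluated at its final step. If that step is a restart, then $|z^+|\le|z|+|\dot z^+|\le2\max\{1,\theta\}+\theta'$. Otherwise $|z^+|\le2\max\{1,\theta\}$. In both cases $|z^+|\le2+2\theta'\le4\max\{1,\theta'^2\}$. At most $\log_2(2T)$ epochs have $\theta'\le1$. Every value $\theta'>1$ was set by a restart and belongs to at most two epochs. By \eqref{eq:standing},
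\[
|Z_t|\le4d_e\log_2(2T)+16H\le x_e^\circ/L+16H .
\]

Finally, take $t=T$. Throughout an epoch we have $\alpha\le2\theta'$. Hence $|\dot z|,|\dot z^+|\le2\theta'$ and $\bar\theta^2|z^+|\le2\theta_T\min\{\theta_T,1\}$. By \eqref{eq:osc}, any $k$ consecutive inputs within the epoch have a sum of absolute value at most $4\theta'+2\theta_T\min\{\theta_T,1\}k$. The values $\theta'$ of all epochs sum to at most $3\theta_T$. So \eqref{eq:rough} holds with $R=12\theta_T$.\qed

\section{Proof of Corollary~\ref{cor:matching}}
\label{app:matching}

We may assume $\varepsilon\ge1/(2m)$, since this accuracy already forces a maximum matching. Apart from Theorem~\ref{thm:main}, the steps below are known techniques, included for completeness.

\paragraph{Reducing the number of vertices.}
We use repeated maximal matchings, a device from the literature on streaming matching. A maximal matching can be found with $\Ot(m)$ work and $\Ot(1)$ depth \citep{israeli1986}. Let $C$ be the vertex set of one. Then $M\le|C|\le2M$, and every edge meets $C$. Start with $V'=C$ and repeat the following $\lceil\log_2m\rceil+1$ times: find a maximal matching $J$ between $C$ and the vertices outside $V'$, and add its vertices to $V'$. At the end, $|V'|=O(M\log m)$.

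We claim that $V'$ spans a maximum matching. Consider one round, a maximum matching $J^\star$, and the set $B$ of its vertices outside $V'$. Let $B_1\subseteq B$ be those matched by $J$. For $v\in B\setminus B_1$, its $J^\star$-partner $v'\in C$ is matched by $J$, by maximality. The $J$-partner of $v'$ either lies in $B_1$ or is unmatched in $J^\star$. In the second case, we rematch $v'$ to it. The first case occurs at most $|B_1|$ times. After the round, the modified maximum matching has at most $\min\{|B|-|B_1|,|B_1|\}\le|B|/2$ vertices outside $V'$. This proves the claim.

\paragraph{Solving and rounding.}
Apply Theorem~\ref{thm:main} to the graph induced by $V'$, with $\bm w=\bm 1$, $\bm b=\bm 1/|V'|$ and accuracy $\varepsilon|C|/(4|V'|)$. After scaling by $|V'|$, we have a fractional matching of size at least $(1-\varepsilon/2)M$. Round its values down to multiples of $2^{-k}$, where $k=\lceil\log_2(2m/\varepsilon)\rceil$. This loses at most $\varepsilon/2$.

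Now remove one bit at a time, as in \citet{cohen1995}. At each vertex, pair up the incident edges whose values are odd multiples of $2^{-k}$, leaving at most one unpaired. This splits these edges into open trails and closed trails of even length. Along each trail, alternately add and subtract $2^{-k}$, starting with an addition. The size does not decrease. The load of a vertex changes only if it has an unpaired edge, in which case its load was at most $1-2^{-k}$. So we obtain a fractional matching whose values are multiples of $2^{-k+1}$. Each such round takes $\Ot(m)$ work and $\Ot(1)$ depth by list ranking, and after $k$ rounds the matching is integral. This proves (a).

For (b), apply (a) with $\varepsilon=|C|^{-2/3}$. At most $\varepsilon M\le M^{1/3}$ augmentations remain, and each takes $O(m)$ time.\qed

\end{document}
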